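# Recovering a Spatial Weights Matrix That Changes Every Period

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of an unknown spatial weights matrix pool a panel over time, and so assume that the matrix is constant or nearly so. This study asks how long the panel must be when the weights may change arbitrarily in every period. We assume that each of the $n$ units has at most $s$ neighbours over the whole sample, that absolute row sums are at most $\rho<1$, and that errors are sub-Gaussian and independent over time. Each unit has an exogenous regressor, independent across units and periods, whose density is known and has Gaussian-type tails. If no unit is dominant and every link keeps its sign and has strength at least $\theta$, the minimax number of periods for recovering the network is $(e^s/\theta)^{\Theta(1)}\log n$, for large $s$, $n\ge s^2$ and $\theta\le c/s$. The exponential factor is needed even if all weights are non-negative and vary by at most one per cent. It is due to feedback. With Gaussian regressors, known slopes and no directed cycle within any period, $(2s)^{O(\log(1/\varepsilon))}\log n$ periods suffice to estimate all time-averaged weights to within $\varepsilon$.

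**Keywords:** spatial weights matrix; time-varying networks; simultaneity; minimax bounds

**JEL classifications:** C23; C33; C55

## 1. Introduction

This study determines how many periods are needed to recover a sparse spatial network whose weights never stay fixed. Ahrens and Bhattacharjee [1] estimate the weights matrix of a spatial autoregressive panel by a two-step Lasso, using the regressors of each unit as instruments for its outcome. They regard time invariance of the matrix, their Assumption 3.3 (b), as required, because the matrix is learned from variation over time. They also suggest splitting the sample at known breaks. We ask what can be done if every period is a break.

Most later work keeps the weights constant [2–5]. In that case, under conditions of restricted eigenvalue type, the known error bounds are polynomial in the sparsity and logarithmic in the dimension [1,6]. Where weights do vary, they are taken to be observed [7], to be combinations of known matrices [8], or to change slowly enough for nearby periods to be pooled [9]. Lewbel *et al.* [10] allow unobserved networks to differ across groups, but estimate social effects rather than links.

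The closest work is Masten [11], who studies simultaneous equations with random coefficients. He shows that their joint distribution is not identified, and identifies marginal distributions in two-equation and linear-in-means systems. We are not aware of upper or lower bounds on the sample size for recovering a large network when each weights matrix is met only once.

The model is

$$y_{it}=\sum_{j\neq i}w_{ij,t}\,y_{jt}+\beta_ix_{it}+e_{it},\qquad t=1,\dots,T;\ i=1,\dots,n \tag{1.1}$$

or $\mathbf y_t=\mathbf W_t\mathbf y_t+\mathbf B\mathbf x_t+\mathbf e_t$ with $\mathbf B=\operatorname{diag}(\beta_i)$. The matrices $\mathbf W_1,\dots,\mathbf W_T$ are unknown and non-random. Random weights that are independent of the regressors and errors are covered by conditioning.

Instrumental variables estimators fail in (1.1). Their first step estimates the time average of $(\mathbf I-\mathbf W_t)^{-1}\mathbf B$, and inverting this average creates links that exist in no period.

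We obtain three results under the assumptions of Section 2, which include independent regressors with known densities. First, a reweighted regression recovers every link of stable sign and fixed minimum strength from $O(\log n)$ periods when the number of neighbours is bounded. Second, every estimator needs a panel length that is exponential in the number of neighbours. Third, with Gaussian regressors and known slopes, the exponential cost disappears if no period contains a feedback loop. The second result is our main contribution. Exponential lower bounds for Ising models come from strong interactions [12], whereas ours holds for any fixed $\rho>0$, however small.

Several ingredients are borrowed. Division by the density of a regressor is Lewbel's special regressor device [13], and changing variables between shifters and outcomes is central to Matzkin [14] and Berry and Haile [15]. Testing a candidate neighbourhood against all its small extensions follows [16,17]. The lower bound compares two mixtures [18] and starts from John's ultrahyperbolic equation [19]. Its positivity lemma is a case of the contraction of polynomial roots under differentiation [20]. Extrapolation from small perturbations of a design is used in network experiments by Cortez *et al.* [21].

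Section 2 presents the estimator. Section 3 gives the lower bound and the result for networks without feedback. Section 4 shows by example how the two-step Lasso fails, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** For a matrix $\mathbf A$, we write $|\mathbf A|$ for its entry-wise absolute value, $\|\mathbf A\|_\infty$ for its largest absolute row sum, $\|\mathbf A\|_2$ for its spectral norm and $\|\mathbf A\|_F$ for its Frobenius norm. Sets used as subscripts select sub-vectors and sub-matrices, and $\bar S$ is the complement of $S$. The standard normal density in any dimension is $\phi$. The positive constants $c$ and $C$ may change between occurrences and never depend on $n$, $s$, $T$, $\varepsilon$ or $\theta$.

## 2. Reweighted Two-Step Estimator

In this section, we construct an estimator that places no restriction on how quickly the weights change. Fix $\rho\in(0,1)$, $L\ge1$, $\Lambda\in[1,\infty]$ and an integer $s\ge1$. Put $\ell=\min(\Lambda,s)$.

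**Assumption 2.1.** *(a) Each $\mathbf W_t$ has zero diagonal, and each set $N_i=\{j:w_{ij,t}\ne0\text{ for some }t\}$ has at most $s$ elements. (b) $\|\mathbf W_t\|_\infty\le\rho$ for all $t$. (c) The column sums of $\sum_{r\ge1}|\mathbf W_t|^r$ are at most $\Lambda$ for all $t$.*

Part (b) is the row sum condition of [1], made uniform. For fixed finite $\Lambda$, part (c) excludes dominant units, in the spirit of Kelejian and Prucha [22]. For $\Lambda=\infty$ it is void.

**Assumption 2.2.** *(a) $1/L\le|\beta_j|\le L$. (b) The scalars $x_{jt}$ and the vectors $\mathbf e_t$ are mutually independent. (c) $x_{jt}$ has a known density $f_j$ with $f_j(x)\ge\exp(-L(1+x^2))$. (d) For all $\mathbf a\in\mathbb R^n$, both $\mathrm E\exp(\mathbf a'\mathbf x_t)$ and $\mathrm E\exp(\mathbf a'\mathbf e_t)$ are at most $\exp(L\|\mathbf a\|_2^2)$.*

The errors may be non-Gaussian and dependent across units. Their distribution is unknown and may change with $t$.

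Since $\mathbf W_t$ generates a single observation, we ask only that an estimate respect the range of each weight.

**Definition 1.** *An estimate $\widehat{\mathbf W}$ is $\varepsilon$-accurate if, for all $i\ne j$,*

$$\min_t w_{ij,t}-\varepsilon\ \le\ \hat w_{ij}\ \le\ \max_t w_{ij,t}+\varepsilon$$

In particular, every weight that happens to be constant, including every zero, is then estimated to within $\varepsilon$.

### 2.1. First-Step Estimation

Let $S$ be a candidate neighbourhood with $i\notin S$ and $j\in S$. For a trimming level $R\ge1$, define

$$q_t=\frac{\mathbf 1\{\|\mathbf y_{S,t}\|_\infty\le1,\ \|\mathbf x_{S,t}\|_2\le R,\ |y_{it}|\le R\}}{2^{|S|}\prod_{l\in S}f_l(x_{lt})},\qquad \hat w_{ij}(S)=\frac{3\sum_tq_t\,y_{jt}\,y_{it}}{\sum_tq_t} \tag{2.1}$$

with $0/0=0$.

Dividing by the density gives $\mathbf x_{S,t}$ a flat distribution. An invertible affine map preserves flatness, so $\mathbf y_{S,t}$ is flat as well, whatever $\mathbf W_t$ and the errors are. Apart from trimming, the reweighted outcomes in $S$ are therefore independent uniform variables with variance $1/3$, unrelated to the error of unit $i$. If $S\supseteq N_i$, then (2.1) estimates an average of $w_{ij,1},\dots,w_{ij,T}$ with positive weights.

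### 2.2. Second-Step Estimation

The neighbourhood is unknown, so each candidate is confronted with all its small extensions:

$$\hat w_{ij}=\max_{S_1}\ \min_{S_2}\ \hat w_{ij}(S_1\cup S_2\cup\{j\}) \tag{2.2}$$

Here $S_1$ and $S_2$ range over the sets of at most $s$ units other than $i$. Either optimization can choose $N_i$, so the behaviour of (2.1) on misspecified sets does not matter.

**Theorem 1.** *Consider the model in (1.1) and suppose Assumptions 2.1–2.2 hold. There are constants $C_0$ and $C$, depending only on $\rho$ and $L$, with the following property. Let $\varepsilon,\alpha\in(0,1/2]$ and $R^2=C_0(s+\ell\log(1/\varepsilon))$. If*

$$T\ge e^{Cs}\,\varepsilon^{-C\ell}\log(n/\alpha)$$

*then the estimator (2.2) is $\varepsilon$-accurate with probability at least $1-\alpha$.*

See Appendix A.1 for the proof. For fixed $s$, the estimator is consistent in the sense of Definition 1 whenever $\log n=o(T)$.

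## 3. The Required Panel Length

Reweighting in $s$ dimensions is costly, and the factor $e^{Cs}$ might seem to be a defect of (2.1). Section 3.1 shows that no estimator avoids it. Section 3.2 traces it to feedback.

### 3.1. Networks with Feedback

**Theorem 2.** *Fix $\rho\in(0,1)$ and $\nu\in(0,1]$. There are constants $c>0$ and $s_0$, depending only on $\rho$ and $\nu$, with the following property. Let $\mathbf B=\mathbf I$, let all $x_{jt}$ and $e_{jt}$ be independent standard normal, and suppose*

$$s\ge s_0,\qquad n\ge s^2,\qquad 0<\theta\le c\,\ell/s,\qquad T\le e^{cs}\log n$$

*Then, for any estimators $\hat N_1,\dots,\hat N_n$, there are non-negative matrices $\mathbf W_1,\dots,\mathbf W_T$ satisfying Assumption 2.1 such that:*

*(a) $\max_tw_{ij,t}\le(1+\nu)\min_tw_{ij,t}$ for all $i,j$, and every non-zero weight is at least $\min(\theta,c/s)$;*

*(b) with probability at least $1/2$, the estimators either include a link whose weight is $0$ in every period or omit a link whose weight is $\theta$ in every period.*

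See Appendix A.2 for the proof. The misclassified link is constant over time and lies on no cycle. It is concealed by the movement of other links.

In the construction, unit $j$ reaches unit $i$ through $s-1$ pairs of units that respond to each other. Co-movement between the links entering and leaving a pair imitates a small direct link, provided that the weights may be drawn from a signed measure. We place such signed pairs at random among a larger number of ordinary pairs. The resulting mixture is a probability distribution up to an exponentially small error.

To combine the two theorems, call a network *$\theta$-separated* if, for each $j\in N_i$, either $w_{ij,t}\ge\theta$ for all $t$ or $w_{ij,t}\le-\theta$ for all $t$. Let $T^\star$ be the smallest $T$ at which some estimator finds all the $N_i$ with probability at least $3/4$, in every $\theta$-separated model satisfying Assumptions 2.1–2.2.

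**Corollary 1.** *Fix $\rho$, $L$ and $\Lambda<\infty$. There are constants $c$, $C$ and $s_0$, depending only on these, such that for $s\ge s_0$, $n\ge s^2$ and $0<\theta\le c/s$,*

$$(e^s/\theta)^{c}\log n\ \le\ T^\star\ \le\ (e^s/\theta)^{C}\log n$$

The restriction on $\theta$ is of the natural order, since a unit can have $s$ neighbours only if $\theta\le\rho/s$.

If dominant units are allowed, then $\ell=s$, and Theorem 2 conceals a link whose size does not shrink with $s$. Taking $\theta=3\varepsilon$ there shows that, for each sufficiently small fixed $\varepsilon$ and the same range of $n$ and $s$, the panel length needed for $\varepsilon$-accuracy is $e^{\Theta(s)}\log n$.

### 3.2. Networks without Feedback

**Assumption 3.1.** *The regressors are standard normal and $\mathbf B$ is known. For each $t$, some ordering of the units makes $\mathbf W_t$ strictly triangular. The ordering is unknown and may depend on $t$.*

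The first sentence also holds in Theorem 2, so the only new restriction is the absence of cycles. It allows us to reweight slightly and then extrapolate. For $v\in[1/2,1]$, put $\mathbf z_t=v\,\mathbf x_{S,t}+(1-v)\mathbf B_{SS}^{-1}\mathbf y_{S,t}$ and

$$\hat\psi(v)=\frac1T\sum_t\frac{\phi(\mathbf z_t)}{\phi(\mathbf x_{S,t})}\,\frac{z_{jt}\,y_{it}}{\beta_j}\,\mathbf 1\{\|\mathbf z_t\|_2^2+\|\mathbf y_{S,t}\|_2^2+y_{it}^2\le R^2\} \tag{3.1}$$

We replace (2.1) by a linear extrapolation of $\hat\psi$ from points near $v=1$ to $v=0$, and retain the second step (2.2). Appendix A.4 specifies the points, the coefficients and $R$.

**Theorem 3.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, with $\Lambda=\infty$ permitted. There is a constant $C$, depending only on $\rho$ and $L$, such that for $\varepsilon,\alpha\in(0,1/2]$ and*

$$T\ge(2s)^{C\log(1/\varepsilon)}\log(n/\alpha)$$

*the resulting estimator satisfies $\max_{i\ne j}|\hat w_{ij}-T^{-1}\sum_tw_{ij,t}|\le\varepsilon$ with probability at least $1-\alpha$.*

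At fixed accuracy, the panel length is polynomial in $s$. Links of order $1/s$ are recovered from $s^{O(\log s)}\log n$ periods.

## 4. The Two-Step Lasso under Time Variation

Consider the one-way chain of Specification 2 in [1], with $n=3$, $\mathbf B=\mathbf I$ and independent standard normal regressors and errors. Let $(w_{12,t},w_{23,t})$ alternate between $(0.8,0.2)$ and $(0.2,0.8)$, and let all other weights be zero.

The penalty levels of [1] are $o(T)$, so for fixed $n$ both Lasso steps have the same limits as least squares. Each weight averages $0.5$, while their product is always $0.16$. The limiting first-step predictions are therefore

$$y_1^\star=x_1+0.5x_2+0.16x_3,\qquad y_2^\star=x_2+0.5x_3,\qquad y_3^\star=x_3$$

It follows that $y_1^\star=0.5y_2^\star-0.09y_3^\star+x_1$, and the estimate of $w_{13}$ converges to $-0.09$. The method reports a negative link between two units that are never linked, in a network with no negative weights. By Theorem 1, the estimate (2.2) of $w_{13}$ converges to zero when $\varepsilon$ decreases slowly with $T$.

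## 5. Conclusions

With independent regressors of known distribution, a sparse spatial network can be recovered without time invariance, and the required panel length remains logarithmic in the number of units. In the worst case it becomes exponential in the number of neighbours, even under small fluctuations of the weights. In the Gaussian design with known slopes, this cost arises only when feedback is present.

The results describe what the data can reveal, and the estimator is not meant for routine use. The constants are not optimized, and (2.2) searches over about $n^{2s}$ sets for each pair. We have not determined the exact exponents in Corollary 1, or whether the bound in Theorem 3 is sharp. Regressors that are dependent across units also remain to be studied.

## A. Appendix

### A.1. Proof of Theorem 1

**Setting.** Constants depend only on $\rho$ and $L$. Call $(i,j,S)$ *valid* if $j\ne i$ and $S=N_i\cup S'\cup\{j\}$ for a set $S'\not\ni i$ with $|S'|\le s$. There are at most $n^{s+2}$ valid triples. Fix one, put $k=|S|\le2s+1$, and drop the index $t$. Define

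$$\mathbf H=\mathbf W_{S\bar S}(\mathbf I-\mathbf W_{\bar S\bar S})^{-1},\qquad \mathbf V=\mathbf W_{SS}+\mathbf H\mathbf W_{\bar SS}$$

Eliminating $\mathbf y_{\bar S}$ from (1.1) gives

$$(\mathbf I-\mathbf V)\mathbf y_S=\mathbf B_{SS}\mathbf x_S+\mathbf u,\qquad y_i=\mathbf w'\mathbf y_S+\eta \tag{A.1}$$

where $\mathbf u=\mathbf e_S+\mathbf H(\mathbf B\mathbf x+\mathbf e)_{\bar S}$, $\eta=\beta_ix_i+e_i$ and $\mathbf w=(w_{il})_{l\in S}$. The pair $(\mathbf u,\eta)$ is independent of $\mathbf x_S$.

The matrix $\mathbf J=(\mathbf I-\mathbf W_{\bar S\bar S})^{-1}\mathbf W_{\bar SS}$ solves $\mathbf J=\mathbf W_{\bar SS}+\mathbf W_{\bar S\bar S}\mathbf J$. Hence $\|\mathbf J\|_\infty\le\rho\max(1,\|\mathbf J\|_\infty)$, which forces $\|\mathbf J\|_\infty\le1$. Since $\mathbf V=\mathbf W_{SS}+\mathbf W_{S\bar S}\mathbf J$, we obtain $\|\mathbf V\|_\infty\le\rho$. Every eigenvalue of $\mathbf V$ thus has modulus at most $\rho$, and

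$$\omega_t:=\frac{|\det(\mathbf I-\mathbf V)|}{|\det\mathbf B_{SS}|}\ \ge\ \omega_*:=\Big(\frac{1-\rho}{L}\Big)^{2s+1}$$

**Tail bounds.** We use the following consequence of the inequality of Hsu *et al.* [23]. If $\mathrm E\exp(\mathbf a'\boldsymbol\xi)\le\exp(L\|\mathbf a\|_2^2)$ for all $\mathbf a$, then for every matrix $\mathbf A$ and $z>0$,

$$\mathrm P\big(\|\mathbf A\boldsymbol\xi\|_2^2>2L(2\|\mathbf A\|_F^2+3\|\mathbf A\|_2^2\,z)\big)\le e^{-z} \tag{A.2}$$

Entry by entry, $|\mathbf H|\le(\sum_{r\ge1}|\mathbf W|^r)_{S\bar S}$. The row sums of $|\mathbf H|$ are therefore at most $1/(1-\rho)$, and its column sums are at most $\min(\Lambda,k/(1-\rho))$. It follows that $\|\mathbf H\|_F^2\le Cs$ and $\|\mathbf H\|_2^2\le C\ell$. Applying (A.2) to $\boldsymbol\xi=(\mathbf x,\mathbf e)$ gives

$$\mathrm P\big(\|\mathbf u\|_2^2+\eta^2>C(s+\ell z)\big)\le e^{-z} \tag{A.3}$$

**Change of variables.** Let $\mathbf U$ be uniform on $[-1,1]^S$ and independent of $(\mathbf u,\eta)$. Put

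$$\mathbf x^*=\mathbf B_{SS}^{-1}((\mathbf I-\mathbf V)\mathbf U-\mathbf u),\qquad y^*=\mathbf w'\mathbf U+\eta,\qquad \mathcal G=\{\|\mathbf x^*\|_2\le R,\ |y^*|\le R\}$$

Condition on $(\mathbf u,\eta)$ and integrate over $\mathbf x_S$. The density cancels against the denominator of $q_t$. Substituting $\mathbf y_S$ for $\mathbf x_S$ by (A.1) yields

$$\mathrm E\,q_t=\omega_t\mathrm P(\mathcal G),\qquad \mathrm E[3q_ty_jy_i]=\omega_t\mathrm E[3U_jy^*\mathbf 1_{\mathcal G}]$$

We have $\mathrm E[3U_jy^*]=w_{ij,t}$ and $\mathrm E[(y^*)^2]\le C$. Also, $\|\mathbf x^*\|_2\le L(2\sqrt k+\|\mathbf u\|_2)$ and $|y^*|\le1+|\eta|$. For any given $C_1$, (A.3) then shows that $\mathrm P(\mathcal G)\ge1-\varepsilon^{C_1}$ once $C_0$ is large enough. For large $C_1$, the Cauchy–Schwarz inequality gives

$$|\mathrm E\,q_t-\omega_t|\le\varepsilon\omega_t/16,\qquad |\mathrm E[3q_ty_jy_i]-\omega_tw_{ij,t}|\le\varepsilon\omega_t/16 \tag{A.4}$$

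**Concentration.** The summands in (2.1) are independent over $t$ and bounded in absolute value by

$$Q=3R\exp(L(2s+1)+LR^2)\le e^{Cs}\varepsilon^{-C\ell}$$

Let $\delta=\varepsilon\omega_*/16$. By Hoeffding's inequality, both sample means lie within $\delta$ of their expectations for all valid triples, except with probability $4n^{s+2}\exp(-T\delta^2/(2Q^2))$. Under the stated condition on $T$, this is at most $\alpha$.

Put $\tilde w=\sum_t\omega_tw_{ij,t}/\sum_t\omega_t$. On the event just described, (A.4) gives $\hat w_{ij}(S)=(\tilde w+a)/(1+b)$ with $|a|,|b|\le\varepsilon/8$. Since $|\tilde w|\le1$, it follows that $|\hat w_{ij}(S)-\tilde w|\le\varepsilon$. Moreover, $\tilde w$ lies between $\min_tw_{ij,t}$ and $\max_tw_{ij,t}$.

**Second step.** Choosing $S_1=N_i$ or $S_2=N_i$ in (2.2) gives

$$\min_{S_2}\hat w_{ij}(N_i\cup S_2\cup\{j\})\ \le\ \hat w_{ij}\ \le\ \max_{S_1}\hat w_{ij}(S_1\cup N_i\cup\{j\}) \tag{A.5}$$

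Only valid triples appear on either side, which proves the theorem. ∎

### A.2. Proof of Theorem 2

Let $\sigma_k$ denote the $k$th elementary symmetric polynomial, with $\sigma_0=1$ and $\sigma_{-1}=0$.

**Lemma 1.** *Let $K\ge1$ and $z_1,\dots,z_m\in[-K,K]$ with $\sum_az_a\ge m/2$. If $1\le M\le m/(64K^2)$, then $\sigma_M(z_1,\dots,z_m)>0$.*

*Proof.* Write $\sigma_k(A)$ for the polynomial in the variables indexed by $A$. We show by induction on $k=1,\dots,M$ that

$$\sigma_k(A)\ge16K^2\sigma_{k-1}(A)>0\qquad\text{whenever }|A|\ge m-M+k$$

By the induction hypothesis, or trivially if $k=1$, we have $\sigma_{k-1}(A)>0$, and the ratios $t_a=\sigma_{k-2}(A\setminus a)/\sigma_{k-1}(A\setminus a)$ lie in $[0,1/(16K^2)]$. Now use the identities

$$k\sigma_k(A)=\sum_{a\in A}z_a\sigma_{k-1}(A\setminus a),\qquad \sigma_{k-1}(A)=(1+t_az_a)\,\sigma_{k-1}(A\setminus a)$$

Since $z_a/(1+t_az_a)\ge z_a-1/8$, they give

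$$\frac{k\sigma_k(A)}{\sigma_{k-1}(A)}=\sum_{a\in A}\frac{z_a}{1+t_az_a}\ge\frac m2-MK-\frac m8\ge\frac m4\ge16K^2k$$

This completes the induction. ∎

**Setting.** Constants depend only on $\rho$ and $\nu$. We take $c$ small and $s_0$ large. Let $m=s-1$ and $\gamma=\rho/8$, with $c\le\gamma$. A *block* consists of the $2s$ units $i,j,k_1,l_1,\dots,k_m,l_m$ and has the weights

$$w_{ij}=w,\qquad w_{il_a}=\frac{\gamma b_a}{s},\qquad w_{k_aj}=\frac{\gamma\ell d_a}{s},\qquad w_{k_al_a}=\gamma\tau_a,\qquad w_{l_ak_a}=\gamma$$

All other weights are zero. Here $w\in[0,\theta]$ and $\zeta_a=(b_a,d_a,\tau_a)\in[1,1+\nu]^3$.

Each row has at most $s$ non-zero entries and sums to at most $4\gamma\le\rho$. Column $j$ sums to at most $3\gamma\ell$, and every other column to at most $4\gamma$. As row $j$ is zero, the column sums of $\mathbf W^r$ are at most $\ell(4\gamma)^r$, and their total over $r\ge1$ is at most $\ell$. Any sequence of such matrices with $w$ fixed at $0$ or $\theta$ therefore satisfies Assumption 2.1 and part (a).

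**A differential identity.** Put $\Delta(\tau)=1-\gamma^2\tau$. The only cycles are the pairs $k_a,l_a$, so $\det(\mathbf I-\mathbf W)=\prod_a\Delta(\tau_a)$. The data from one block in one period have density

$$p(w,\boldsymbol\zeta)=\phi(\mathbf x)\,F\prod_a\Delta(\tau_a),\qquad F=\phi(\mathbf e),\quad \mathbf e=(\mathbf I-\mathbf W)\mathbf y-\mathbf x$$

At fixed $(\mathbf x,\mathbf y)$,

$$\partial_w\partial_{\tau_a}F=\gamma\,y_jy_{l_a}e_ie_{k_a}F,\qquad \partial_{b_a}\partial_{d_a}F=\frac{\gamma^2\ell}{s^2}\,y_jy_{l_a}e_ie_{k_a}F$$

Hence, with $h=\gamma\ell/s^2$,

$$\partial_{b_a}\partial_{d_a}F=h\,\partial_w\partial_{\tau_a}F \tag{A.6}$$

**Signed densities.** Angle brackets denote averages over independent $\zeta_a$, uniform on the cube. Fix a smooth function $g\ge0$ with compact support in the open cube. Since $\partial_\tau(1/\Delta)>0$, we can scale $g$ so that $\langle g\,\partial_\tau(1/\Delta)\rangle=1$. For $\kappa\ge0$, define

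$$z_\kappa=(\kappa\,\partial_b\partial_dg-\partial_\tau g)/\Delta$$

Integration by parts gives $\langle z_\kappa\rangle=1$. There is also a constant $K\ge1$ with $|z_\kappa|\le K\max(1,\kappa)$.

In the product $p\,z_\kappa(\zeta_a)$, the factor $\Delta(\tau_a)$ cancels. Averaging over $\zeta_a$ alone, integration by parts and (A.6) give

$$\langle F(\kappa\,\partial_b\partial_dg-\partial_\tau g)\rangle_a=(1+\kappa h\partial_w)\langle g\,\partial_{\tau_a}F\rangle_a$$

and therefore

$$\langle p\,z_\kappa(\zeta_a)\rangle_a=(1+\kappa h\partial_w)\langle p\,z_0(\zeta_a)\rangle_a \tag{A.7}$$

Let $M=\lfloor m/(64K^3)\rfloor$, and define

$$Z_\kappa=\binom mM^{-1}\sigma_M\big(z_\kappa(\zeta_1),\dots,z_\kappa(\zeta_m)\big),\qquad G(w)=\langle p(w,\boldsymbol\zeta)Z_0\rangle$$

Then $\langle Z_\kappa\rangle=1$. Applying (A.7) to the $M$ factors of each monomial in turn yields

$$\langle p(w,\boldsymbol\zeta)Z_\kappa\rangle=(1+\kappa h\partial_w)^MG(w) \tag{A.8}$$

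**Imitating a direct link.** Let $\Gamma$ have density $v^Me^{-v}/M!$ on $(0,\infty)$, so that $\mathrm E\,\Gamma^{-r}=(M-r)!/M!$ for $0\le r\le M$. Put $v_0=\theta/h$ and $\tilde Z=\mathrm E\,Z_{v_0/\Gamma}$. This is finite because $Z_\kappa$ is a polynomial of degree at most $M$ in $\kappa$, and $\langle\tilde Z\rangle=1$. By (A.8),

$$\langle p(0,\boldsymbol\zeta)\tilde Z\rangle=\sum_{r=0}^M\binom Mr\theta^r\,\mathrm E[\Gamma^{-r}]\,G^{(r)}(0)=\sum_{r=0}^M\frac{\theta^r}{r!}G^{(r)}(0)$$

The right-hand side is the Taylor polynomial for $G(\theta)$.

To bound the remainder, note that $\partial_w^rp=y_j^r\,\mathrm{He}_r(e_i)\,p$, where $\mathrm{He}_r$ is the Hermite polynomial. Under $p$, we have $y_j\sim N(0,2)$ and $e_i\sim N(0,1)$. The Cauchy–Schwarz inequality gives

$$\|\partial_w^rp\|_{L^1}\le\big(2^r(2r-1)!!\;r!\big)^{1/2}\le2^rr!$$

where the norm is taken over $(\mathbf x,\mathbf y)$. Since $|Z_0|\le K^M$ and we may assume $\theta\le c\le1/(4K)$,

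$$\big\|\langle p(\theta,\boldsymbol\zeta)Z_0\rangle-\langle p(0,\boldsymbol\zeta)\tilde Z\rangle\big\|_{L^1}\le K^M(2\theta)^{M+1}\le2^{-M} \tag{A.9}$$

**Removing the negative parts.** Let $\kappa\le1$. By Lemma 1, $Z_\kappa$ can be negative only if $\sum_az_\kappa(\zeta_a)<m/2$. By Hoeffding's inequality, this event has uniform probability at most $\exp(-m/(8K^2))$. As $K^M\le\exp(m/(64K^2))$, the negative part satisfies

$$\langle Z_\kappa^-\rangle\le\exp(-m/(10K^2))$$

For $\kappa>1$ we use $|Z_\kappa|\le(K\kappa)^M$. For small $c$, we have $v_0\le cs/\gamma\le M/(8K)$. Splitting at $\Gamma=v_0$ gives

$$\langle\tilde Z^-\rangle\le e^{-m/(10K^2)}+\int_0^{v_0}\frac{(Kv_0)^M}{M!}\,dv\le e^{-m/(10K^2)}+M(e/8)^M$$

Define the probability densities $\pi_0=\tilde Z^+/\langle\tilde Z^+\rangle$ and $\pi_1=Z_0^+/\langle Z_0^+\rangle$. If $\langle Z\rangle=1$, then replacing $Z$ by $Z^+/\langle Z^+\rangle$ changes it by at most $2\langle Z^-\rangle$ in mean absolute value. Together with (A.9), this shows that the mixtures

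$$P_0=\langle p(0,\boldsymbol\zeta)\pi_0\rangle,\qquad P_1=\langle p(\theta,\boldsymbol\zeta)\pi_1\rangle$$

have total variation distance $\delta\le e^{-c_1s}\le1/2$ for $s\ge s_0$. The constant $c_1>0$ depends only on $K$.

**Many blocks.** Form $J=\lfloor n/(2s)\rfloor\ge\sqrt n/4$ blocks and leave the remaining units isolated. Give each block an independent fair label $\iota\in\{0,1\}$. In that block, set $w=\iota\theta$ throughout and draw $\boldsymbol\zeta$ from $\pi_\iota$ afresh in every period.

Given its label, the data from a block have density $P_\iota^{\otimes T}$, and $\int\min(P_0^{\otimes T},P_1^{\otimes T})\ge(1-\delta)^T$. The blocks are independent, so the probability of guessing all labels is at most

$$\Big(1-\tfrac12(1-\delta)^T\Big)^J\le\exp\Big(-\tfrac J2e^{-2\delta T}\Big)$$

If $c\le c_1/2$ and $s_0$ is large, then $2\delta T\le\frac14\log n$, and the bound is at most $\exp(-n^{1/4}/8)\le1/2$. This success probability is an average over sequences $\mathbf W_1,\dots,\mathbf W_T$. Hence part (b) holds for at least one sequence. ∎

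### A.3. Proof of Corollary 1

For the upper bound, apply Theorem 1 with $\varepsilon=\theta/3$ and $\alpha=1/4$, noting that $\ell\le\Lambda$. Report a link when $|\hat w_{ij}|>\theta/2$.

For the lower bound, the networks in Theorem 2 are $\theta$-separated when $\theta\le c/s$, so $T^\star\ge e^{cs}\log n$. In the same Gaussian design, consider also the $n-1$ constant networks whose only link is $w_{1j}=\theta$. Each has Kullback–Leibler divergence $T\theta^2$ from the empty network. By Fano's inequality, the average probability of identifying $j$ is at most $(T\theta^2+\log2)/\log(n-1)$. Thus $T^\star\ge\frac14\theta^{-2}\log n$ when $s_0$ is large. The geometric mean of the two lower bounds gives the claim, after reducing $c$. ∎

### A.4. Proof of Theorem 3

**Setting.** Fix a valid triple and use the notation of Appendix A.1. The ordering that makes $\mathbf W$ strictly triangular does the same for $\mathbf V$. By (A.1),

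$$\mathbf B_{SS}\mathbf z=(\mathbf I-v\mathbf V)\mathbf y_S-v\mathbf u$$

Given $(\mathbf u,\eta)$, the map $\mathbf x_S\mapsto\mathbf z$ is thus affine, with determinant $\det(\mathbf I-v\mathbf V)/\det(\mathbf I-\mathbf V)=1$. Weighting by $\phi(\mathbf z)/\phi(\mathbf x_S)$ therefore defines a probability measure under which $\mathbf z$ is standard normal and independent of $(\mathbf u,\eta)$, whose distribution is unchanged. Under this measure,

$$\mathbf y_S=(\mathbf I-v\mathbf V)^{-1}(\mathbf B_{SS}\mathbf z+v\mathbf u),\qquad y_i=\mathbf w'\mathbf y_S+\eta \tag{A.10}$$

Without trimming, the expectation of (3.1) is then

$$\psi(v)=\frac1T\sum_t\big[\mathbf w_t'(\mathbf I-v\mathbf V_t)^{-1}\big]_j$$

This function is analytic for complex $|v|<1/\rho$, and $\psi(0)=T^{-1}\sum_tw_{ij,t}$. On the circle $|v|=r:=\rho^{-1/2}$, it is bounded by $1/(1-\sqrt\rho)$.

**Extrapolation.** Let $D$ be the smallest positive integer with $\rho^{D/2}/(1-\sqrt\rho)\le\varepsilon/2$. For $l=0,\dots,D$, put

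$$v_l=1-\frac l{2sD},\qquad \mathcal B(v)=\prod_{l=0}^D\frac{r(v-v_l)}{r^2-v_lv},\qquad a_l=-\frac{\mathcal B(0)}{v_l\mathcal B'(v_l)}$$

The first-step estimate is $\hat w_{ij}(S)=\sum_la_l\hat\psi(v_l)$.

We have $|\mathcal B|=1$ on $|v|=r$ and $|\mathcal B(0)|\le r^{-D-1}$. The residue theorem, applied to $\mathcal B(0)\psi(v)/(v\mathcal B(v))$ on this circle, gives

$$\Big|\psi(0)-\sum_la_l\psi(v_l)\Big|\le\varepsilon/2 \tag{A.11}$$

Furthermore, $|\mathcal B'(v_l)|\ge r^{-D-1}\,l!\,(D-l)!/(2sD)^D$ and $v_l\ge1/2$. Hence

$$\sum_l|a_l|\le2(4sD)^D/D!\le2(4es)^D \tag{A.12}$$

**Estimation at the nodes.** Let $\delta=\varepsilon/(8(4es)^D)$ and $R^2=C_0s\log(1/\delta)$. By (A.10), each coordinate of $(\mathbf z,\mathbf y_S,y_i)$ is a linear form in $(\mathbf z,\mathbf x_{\bar S},\mathbf e)$ whose coefficients have $\ell_1$-norm at most $C$. For any given $C_1$, (A.2) shows that the trimmed event has weighted probability at most $\delta^{C_1}$ once $C_0$ is large enough. The weighted second moment of $z_jy_i/\beta_j$ is at most $C$. By the Cauchy–Schwarz inequality, we can thus choose $C_0$ so that $|\mathrm E\hat\psi(v_l)-\psi(v_l)|\le\delta$.

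At a node $v=v_l$, we have $1-v\le1/(2s)$ and

$$\mathbf x_S=\mathbf z+\frac{1-v}{v}\big(\mathbf z-\mathbf B_{SS}^{-1}\mathbf y_S\big)$$

For untrimmed observations, it follows that $\|\mathbf x_S\|_2^2-\|\mathbf z\|_2^2\le CR^2/s\le C\log(1/\delta)$. The summands in (3.1) are therefore bounded by $LR^2\delta^{-C}$.

By Hoeffding's inequality, if $T\ge(s/\delta)^C\log(n/\alpha)$, then with probability at least $1-\alpha$ we have $|\hat\psi(v_l)-\psi(v_l)|\le2\delta$ at all nodes and for all valid triples. As $D\le C\log(1/\varepsilon)$, the condition in the theorem implies this requirement. By (A.11) and (A.12), $|\hat w_{ij}(S)-\psi(0)|\le\varepsilon$ for all valid triples, and (A.5) completes the proof. ∎
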